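# On approximating maximum ordered median matchings

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the problem of finding a matching that maximizes $\sum_r\lambda_r w_r$, where $w_r$ is the $r$-th largest weight in the matching. Weights and coefficients are nonnegative and otherwise arbitrary. Let $n$ be the number of edges, and let $R\ge4$ bound the ratio of the largest coefficient to the first positive one. For fixed $\varepsilon>0$ we give a randomized $(3+\varepsilon)$-approximation whose running time is $R^{O(\log\log R)}$ times a polynomial. In particular, the total weight at any prescribed set of ranks can be approximated within a constant factor in polynomial time. For every $R$ we obtain the ratio $O((1+\log R/\log n)\log\log n)$ in randomized polynomial time. Under Gap-ETH, no dependence on $R$ allows a ratio $2-\varepsilon$, and a dependence $R^{o(1)}$ allows no constant ratio. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio $(n+\log R)^{1-\varepsilon}$ is unattainable in polynomial time. The lower bounds hold on disjoint unions of paths.

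**Keywords** Ordered median problems · Matching · Approximation algorithms

## 1 Introduction

Many models in combinatorial optimization judge a solution by the distribution of its weights. Bottleneck, $k$-sum, trimmed mean and quantile criteria are of this kind, and so are the generalized Gini welfare functions. All of them are *ordered median* objectives: the weights in a solution are sorted, and the $r$-th largest is multiplied by a coefficient $\lambda_r$ (Nickel and Puerto 2005). Fernández et al. (2013) isolated the ordering structure behind these objectives and described its polytope. Their purpose was to combine it with specific combinatorial problems, so as to obtain exact or approximate methods for general coefficients. They singled out maximum weight spanning trees and maximum weight matchings. For nonnegative coefficients the greedy algorithm solves the first problem (Turner et al. 2015). The second is the subject of this paper.

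Earlier results exploit the shape of $\lambda$. For nonincreasing coefficients, the robust matchings of Hassin and Rubinstein (2002) give the ratio $\sqrt2$. For nondecreasing coefficients the assignment case is NP-hard (Lesca et al. 2019). Hastings et al. (2025) solve the assignment case when $\lambda$ is constant on one interval of ranks and zero elsewhere, and use this to approximate more general objectives. Optimizing one rank at a time gives a logarithmic ratio for 0–1 vectors (Remark 2.1). We know of no earlier constant ratio in polynomial time for arbitrary vectors of this class.

The problem is related to matching with several linear criteria (Arora et al. 2002; Chekuri et al. 2011; Grandoni et al. 2014). Those methods meet the criteria up to an error. Here one missing edge can move a negligible weight into a heavily rewarded rank, so some criteria must be met exactly. Exact matching algorithms (Mulmuley et al. 1987) do this for $t$ criteria in time $n^{O(t)}$, which is too slow because $t$ grows with the instance.

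We determine, up to small gaps, how approximability depends on the spread $R$ of the coefficients (Definition 2.1). The following statements concern nonnegative weights and coefficients, arbitrary graphs with $n$ edges, and randomized algorithms.

1. The ratio $3+\varepsilon$ is attained in time $R^{O(\log\log R)}$ times a polynomial. This is polynomial for $R\le n^{O(1/\log\log n)}$, and hence for all 0–1 vectors. Under the Gap Exponential Time Hypothesis (Gap-ETH), the ratio $2-\varepsilon$ is not attainable in polynomial time on the class $R\le n^{1/\log\log n}$.
2. For polynomially bounded $R$, the ratio $O(\log\log n)$ is attained in polynomial time. Under Gap-ETH, no constant ratio is attainable in polynomial time once $R$ may be as large as $n^{\omega(1)}$.
3. For unrestricted $R$, the ratio $O((1+\log R/\log n)\log\log n)$ is attained in polynomial time. Neither $(\log R)^{1-\varepsilon}$ nor $n^{1-\varepsilon}$ is attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

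The algorithms rest on a dichotomy for constraints of the form "the $k$-th largest weight is at least $\tau$". A linear program assigns a *width* to each constraint. A wide constraint receives, with probability close to $1/2$, a random surplus that covers every subsequent rounding error. Narrow constraints are confined by duality to short ranges, and can be met together by exact matching computations with small weights.

Section 2 reduces the problem to systems of such constraints. Section 3 proves the dichotomy and derives the algorithms. Section 4 establishes the lower bounds, and Section 5 states what remains open.

## 2 The ordered median matching problem and some properties

Let $G=(V,E)$ have $n\ge4$ edges, with weights $w:E\to\mathbb Q_+$. For a matching $M$, let $w_r(M)$ be its $r$-th largest weight, with $w_r(M)=0$ for $r>|M|$. Given a nonzero $\lambda\in\mathbb Q_+^n$, the *Ordered Median Matching Problem* (OMM) is to maximize

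$$f(M)=\sum_{r=1}^n\lambda_r w_r(M)$$

over all matchings. Adding an edge never decreases $f$, so OMM contains the corresponding assignment problem.

We write OPT for the optimal value and $|I|$ for the encoding length of the instance. An algorithm has *ratio* $\rho$ if it always returns a matching, whose expected value is at least $\mathrm{OPT}/\rho$. Logarithms are binary. We scale $\lambda$ so that its first positive entry is 1.

**Definition 2.1** The *spread* of $\lambda$ is $R=\max\{4,\lambda_1,\dots,\lambda_n\}$.

Put $\Lambda(r)=\lambda_1+\dots+\lambda_r$, with $\Lambda(r)=0$ for $r\le0$, and $E(\theta)=\{e:w(e)\ge\theta\}$. Then $\Lambda(n)\le nR$ and

$$\Lambda(r-h)\ge\Lambda(r)-hR\quad\text{for integers }h\ge0.\tag{1}$$

For $\theta>0$ we have $w_r(M)\ge\theta$ if and only if $|M\cap E(\theta)|\ge r$. Hence

$$f(M)=\int_0^\infty\Lambda(|M\cap E(\theta)|)\,d\theta.\tag{2}$$

**Remark 2.1** Let $M^*$ be optimal. A matching maximizing $w_r$ can be found in polynomial time, and its value is at least $\Lambda(r)w_r(M^*)$. The ranks at which $\Lambda$ lies in $[2^a,2^{a+1})$ contribute at most $2\Lambda(r)w_r(M^*)$ to OPT, where $r$ is the first of them. Thus the best of these $n$ matchings has ratio $\min\{n,\,2+2\log(nR)\}$.

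We identify matchings with their incidence vectors and write $y(F)=\sum_{e\in F}y_e$.

**Definition 2.2** A *system of ordering constraints* consists of sets $E_1\subseteq\dots\subseteq E_t\subseteq E$ and an integer vector $k=(k_1,\dots,k_t)$. The *profile* of $y\in\mathbb R^E$ is $\pi(y)=(y(E_1),\dots,y(E_t))$. A matching $M$ *satisfies constraint $i$* if $\pi_i(M)\ge k_i$. The system is *satisfiable* if some matching satisfies all its constraints.

Suppose that $E_i=E(\tau_i)$ with $\tau_1>\dots>\tau_t>\tau_{t+1}=0$, and let $u_i=\tau_i-\tau_{i+1}$. By (2), every matching has

$$f(M)\ge\sum_{i=1}^t u_i\Lambda(\pi_i(M)).\tag{3}$$

The next lemma uses an enumeration that is standard in ordered optimization (Aouad and Segev 2019; Chakrabarty and Swamy 2019).

**Lemma 2.1** *Let $q\ge4$ be an integer and $\gamma=1+1/q$. In time $(qnR)^{O(q)}|I|^{O(1)}$ one can list systems of the above form, all with $\Lambda(k_i)\ge\gamma^{i-1}$, such that if $\mathrm{OPT}>0$ then one of them is satisfiable and has*

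$$\sum_i u_i\Lambda(k_i)\ge(1-3/q)\,\mathrm{OPT}.$$

*Proof* Mark the first rank of every nonempty class $\{r:\gamma^a\le\Lambda(r)<\gamma^{a+1}\}$, $a=0,1,\dots$. Any increasing sequence of marked ranks has $\Lambda(k_i)\ge\gamma^{i-1}$.

Let $r_0$ be the first marked rank, let $M^*$ be optimal, and put $\theta_0=w_{r_0}(M^*)$. Then $0<\theta_0\le\mathrm{OPT}$, and the integrand in (2) for $M^*$ vanishes above $\theta_0$. Let $L$ be the least integer with $\gamma^L\ge qnR$. Put $\theta_h=\theta_0\gamma^{-h}$ for $0\le h\le L$, and $\theta_{L+1}=0$. Let $\kappa_h$ be the largest marked rank not exceeding $|M^*\cap E(\theta_h)|$. By (2),

$$\mathrm{OPT}\le nR\theta_L+\gamma\sum_{h=1}^L(\theta_{h-1}-\theta_h)\Lambda(\kappa_h)\le\frac{\mathrm{OPT}}q+\gamma^2\sum_{h=0}^L(\theta_h-\theta_{h+1})\Lambda(\kappa_h).$$

Let $k_1<\dots<k_t$ be the distinct values of $\kappa_h$, and let $\tau_i$ be the largest $\theta_h$ with $\kappa_h=k_i$. This system is satisfied by $M^*$, and the last sum equals $\sum_i u_i\Lambda(k_i)$. The bound follows from $(1-1/q)\gamma^{-2}\ge1-3/q$.

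The system is determined by the edge weight $\theta_0$, a subset of $\{0,\dots,L\}$ and a subset of the marked ranks. Both $L$ and the number of marked ranks are $O(q\log(qnR))$, so all choices can be listed in the stated time. □

Let $P$ be the matching polytope of $G$. We use two known facts.

**(F1)** Linear programs over $P$ or $P\times P$, with additional explicit constraints, are solvable in polynomial time. A rational point of $P$ can be written in polynomial time as a convex combination of at most $n+1$ matchings (Edmonds 1965; Grötschel et al. 1993).

**(F2)** Given edge weights in $\{0,\dots,W\}$, a matching of prescribed total weight, if one exists, can be found with probability at least $1/2$ in time polynomial in $n$ and $W$ (Mulmuley et al. 1987; Camerini et al. 1992).

Fact (F2) is usually stated for perfect matchings. To reduce to that case, add $|V|$ new vertices, joined to each other and to $V$ by edges of weight zero.

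**Remark 2.2** Our relaxation of a system is $\{x\in P:\pi(x)\ge k\}$. It is the natural coupling of $P$ with the ordering polytope of Fernández et al. (2013). Indeed, consider the ordered sequences of length $k_t$ whose $k_i$-th element lies in $E_i$ for every $i$. By total unimodularity, the convex hull of their incidence vectors is $\{x\in[0,1]^E:x(E)=k_t,\ \pi(x)\ge k\}$.

The relaxation can be feasible for an unsatisfiable system.

**Example 2.1** Label the edges of an 8-cycle $2,1,2,3,2,1,2,3$ in cyclic order, and let $E_i$ contain the edges with label at most $i$. The two perfect matchings have profiles $(0,4,4)$ and $(2,2,4)$. Their average is $k=(1,3,4)$, and no matching satisfies all three constraints. The first, third and sixth edges satisfy the first two constraints and miss the third by one edge.

## 3 The matching problem with ordering constraints

Fix an integer $q\ge4$ and a system whose relaxation is feasible. For every $v\in\mathbb R^t$ that is bounded above by the profile of some point of $P$, let

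$$\Phi_i(v)=\max\left\{\tfrac12\big(\pi_i(y)-\pi_i(y')\big):\ y,y'\in P,\ \pi(y)+\pi(y')\ge2v\right\}.\tag{4}$$

The function $\Phi_i$ is nonnegative, nonincreasing and concave. It can be evaluated by (F1).

**Definition 3.1** Let $\ell_j=400q^2j^4$ for $j=1,\dots,t$. The *width* of constraint $i$ is $\Delta_i=\Phi_i(k-\ell)$.

Since $k-\ell=\frac56k+\frac16(k-6\ell)$, concavity and nonnegativity give

$$\Phi_i(k-6\ell)\le6\Delta_i.\tag{5}$$

We will round by repeatedly merging pairs of matchings along alternating paths, as Arora et al. (2002) do. Two additional properties are needed. The edges sacrificed for one constraint must not affect the preceding constraints, and the error must be small relative to the width. The next lemma provides both.

**Lemma 3.1** *Let $A,A'$ be matchings and $J_1,\dots,J_t$ positive integers. Call a pair of matchings $(C,C')$ admissible if*

$$\pi_j(C)+\pi_j(C')\ge\pi_j(A)+\pi_j(A')-2\sum_{i<j}J_i\quad\text{for all }j.$$

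*Let $F_i$ be the maximum of $\pi_i(C)-\pi_i(C')$ over admissible pairs. One can find in polynomial time an admissible pair with*

$$|\pi_i(C)-\pi_i(C')|\le2i\,(F_i/J_i+4)\quad\text{for all }i.$$

*Proof* The symmetric difference $\Gamma$ of $A$ and $A'$ consists of alternating paths and cycles. For $K\subseteq\Gamma$, put

$$d_i(K)=|K\cap A\cap E_i|-|K\cap A'\cap E_i|.$$

Suppose we delete a set $Z\subseteq\Gamma$ and give each component $K$ of $\Gamma\setminus Z$ a sign $\zeta_K$. If $\zeta_K=1$, put $K\cap A$ in $C$ and $K\cap A'$ in $C'$. If $\zeta_K=-1$, do the reverse. Put $A\cap A'$ in both. Then $C,C'$ are matchings and

$$\pi_j(C)+\pi_j(C')=\pi_j(A)+\pi_j(A')-|Z\cap E_j|,\qquad\pi_i(C)-\pi_i(C')=\sum_K\zeta_Kd_i(K).\tag{6}$$

Fix $i$. A subpath of $\Gamma$ contained in $E_i$ has $|d_i|\le1$, by alternation. For an integer $\sigma\ge2$, call a subpath *heavy* if $|d_i|\ge\sigma$. Choose greedily a maximal family $\mathcal W_\sigma$ of pairwise edge-disjoint, inclusionwise minimal heavy subpaths. By minimality, each member and each of its subpaths has $|d_i|\le\sigma$. Each member contains an edge outside $E_i$. Call its first and last such edges, which may coincide, its *gates*.

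Let $\sigma_i$ be the least $\sigma\ge2$ with $|\mathcal W_\sigma|<J_i$, and let $Z_i$ be the set of gates of $\mathcal W_{\sigma_i}$. Thus $|Z_i|\le2J_i$ and $Z_i\cap E_i=\emptyset$. We claim that

$$|d_i(K)|\le\sigma_i+1\quad\text{for every connected }K\subseteq\Gamma\setminus Z_i.\tag{7}$$

This is clear if $K$ lies inside a member. If $K$ is any other subpath, it can meet members only in an initial and a final piece, because every member has a gate. These pieces run from an end of a member and stop before its gates, so they lie in $E_i$ and contribute at most 1 each. The remaining middle piece is not heavy, by maximality of the family. Finally, if $K$ is a whole cycle, it contains no member, so removing one edge leaves a subpath that is not heavy. This proves (7).

Next, we show that $F_i\ge J_i(\sigma_i-3)$. As $F_i\ge0$, assume $\sigma_i>3$. Take $J_i$ members of $\mathcal W_{\sigma_i-1}$ and delete only their gates. In each of them, the part strictly between the gates becomes a component with $|d_i|\ge\sigma_i-3$. Choose all signs so that $\zeta_Kd_i(K)\ge0$. By (6) the resulting pair is admissible, and it proves the inequality.

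Now delete $Z=\bigcup_iZ_i$. The set $Z_i$ misses $E_j$ for $j\le i$, so every choice of signs gives an admissible pair. Every component has $|d_i(K)|\le F_i/J_i+4$ for all $i$.

We choose the signs by the method of Beck and Fiala (1981). Start with $\zeta=0$. While $m\ge1$ coordinates lie in $(-1,1)$, move these coordinates in a nonzero direction that preserves $\sum_K\zeta_Kd_i(K)$ for all $i\le\min\{t,m-1\}$, until another coordinate reaches $\pm1$. The $i$-th sum stays zero while $m>i$. Afterwards at most $i$ coordinates change, each by at most 2. □

The following rounding has an additive loss that does not depend on $n$ or $t$, and a gain proportional to the width.

**Proposition 3.1** *In time polynomial in $n$, $t$ and $q$, one can sample a matching $M$ such that, for every $i$,*

$$\Pr\left[\pi_i(M)\ge k_i-5\ell_i+\frac{\Delta_i}{4qi^2}\right]\ge\frac12-\frac1q.$$

*Proof* First we perturb a fractional solution. Let $x\in P$ have $\pi(x)\ge k$, and let $(y^i,\bar y^i)$ attain $\Delta_i$ in (4). Put $\omega_i=1/(2i^2)$, so that $\sum_i\omega_i<1$. Draw $\xi_1,\dots,\xi_t$ independently and uniformly from $\{-1,-1+2/q,\dots,1\}$, and let

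$$y=\Big(1-\sum_i\omega_i\Big)x+\sum_i\omega_i\left(\frac{1+\xi_i}2\,y^i+\frac{1-\xi_i}2\,\bar y^i\right)\in P.$$

Then $\mathbb E\pi(y)\ge k-\ell$, and $z=\pi(y)-\mathbb E\pi(y)$ is symmetrically distributed.

The coefficient of $\xi_i$ in $z_i$ is $\omega_i\Delta_i$. If $\Delta_i>0$ and the other variables are fixed, the $q+1$ possible values of $z_i$ are therefore spaced $\Delta_i/(qi^2)$ apart. At most one of them has absolute value below $\Delta_i/(2qi^2)$. By symmetry,

$$\Pr\left[z_i\ge\frac{\Delta_i}{2qi^2}\right]\ge\frac12-\frac1{2q}.\tag{8}$$

If $\Delta_i=0$, then (8) follows from symmetry alone.

Next we round $y$. Let $h_0$ be the least integer with $2^{h_0}\ge n(n+1)$. Decompose $y$ by (F1), round the coefficients down to multiples of $2^{-h_0}$, and give the remainder to the empty matching. This yields an average $y_{h_0}$ of $2^{h_0}$ matchings with $\pi_j(y_{h_0})\ge\pi_j(y)-1$ for all $j$.

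For $h=h_0,\dots,1$ we pass from an average $y_h$ of $2^h$ matchings to an average $y_{h-1}$ of $m=2^{h-1}$ matchings. Let $p_h=2^{\lfloor(h-1)/2\rfloor}$ and $b_h=p_h/m$. Note that

$$b_h\le1,\qquad\sum_hb_h\le3,\qquad\sum_h1/p_h\le4.$$

Take $m$ disjoint copies of $G$, each with its copy of the sets $E_j$. Place the first $m$ matchings in the respective copies to form $A$, and the other $m$ to form $A'$. Apply Lemma 3.1 with $J_i=400q^2i^3p_h$, for which $\sum_{i<j}J_i\le p_h\ell_j$.

Averaging any admissible pair over the copies gives points $y',y''\in P$ with

$$\tfrac12\big(\pi(y')+\pi(y'')\big)\ge\pi(y_h)-b_h\ell.\tag{9}$$

Consequently $F_i/(2m)\le\varphi_{ih}$, where $\varphi_{ih}=\Phi_i(\pi(y_h)-\ell)$. The pair returned by the lemma thus has

$$\tfrac12|\pi_i(y')-\pi_i(y'')|\le\frac{\varphi_{ih}}{200q^2i^2p_h}+\frac{4i}m.\tag{10}$$

Let $y_{h-1}$ be $y'$ or $y''$, each with probability $1/2$. The output is the matching $M=y_0$.

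It remains to bound the accumulated error

$$Y_i=\sum_h\frac{\varphi_{ih}}{200q^2i^2p_h}.$$

Taking expectations in (9) gives $\mathbb E\pi_j(y_h)\ge k_j-\ell_j-1-3\ell_j\ge k_j-5\ell_j$ for all $h$ and $j$. Jensen's inequality, monotonicity and (5) then give

$$\mathbb E\varphi_{ih}\le\Phi_i(\mathbb E\pi(y_h)-\ell)\le\Phi_i(k-6\ell)\le6\Delta_i.$$

Hence $\mathbb EY_i\le\Delta_i/(8q^2i^2)$. By Markov's inequality,

$$\Pr\left[Y_i>\frac{\Delta_i}{4qi^2}\right]\le\frac1{2q}.\tag{11}$$

When $\Delta_i=0$, this holds because $Y_i=0$ almost surely.

Finally, summing (9) and (10) over $h$ shows that, for every outcome,

$$\pi_i(M)\ge\pi_i(y)-1-3\ell_i-8i-Y_i\ge k_i-5\ell_i+z_i-Y_i.$$

The result follows from (8) and (11). □

A constraint of width at least $20qi^2\ell_i=8000q^3i^6$ is therefore satisfied *without any error* with probability at least $1/2-1/q$. We now turn to constraints of small width.

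**Proposition 3.2** *Suppose the system is satisfiable. Let $D$ be a positive integer, and let $S$ be a nonempty set of constraints of width at most $D$. A matching satisfying all constraints in $S$ can be found with probability at least $1-1/q$, in time polynomial in $n$, $t$, $q$ and $B^{|S|}$, where $B=(|S|+1)D+2$.*

*Proof* Let $\pi(M^*)\ge k$. For each $i\in S$, linear programming duality applied to (4) gives a vector $\mu^i\in\mathbb Q_+^t$ such that, with $g_i(M)=\mu^i\cdot(\pi(M)-k)$,

$$\pi_i(M)-\pi_i(M')+g_i(M)+g_i(M')+2\mu^i\cdot\ell\le2D\quad\text{for all matchings }M,M'.\tag{12}$$

These inequalities in $\mu^i$ can be separated by two maximum weight matching computations. Hence $\mu^i$ can be found in polynomial time by the ellipsoid method (Grötschel et al. 1993).

Taking $M'=M$ gives $g_i(M)+\mu^i\cdot\ell\le D$. In particular $g_i(M)\le D$ for every $M$. Since $g_i(M^*)\ge0$ and $\ell_j\ge1$, we also get $\sum_j\mu^i_j\le D$. Applying (12) to $(M,M^*)$ and to $(M^*,M)$ gives

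$$|\pi_i(M)-\pi_i(M^*)|\le2D-g_i(M).\tag{13}$$

Let $S=\{i_1,\dots,i_{|S|}\}$ and $\mu=\sum_{i\in S}\mu^i$. Define

$$\alpha(M)=\sum_{j=1}^t\lfloor nt\mu_j\rfloor\,\pi_j(M),\qquad\beta(M)=\sum_{h=1}^{|S|}B^{h-1}\pi_{i_h}(M).$$

We claim that any matching $M$ with $\alpha(M)=\alpha(M^*)$ and $\beta(M)=\beta(M^*)$ satisfies all constraints in $S$.

The first equality gives $|\mu\cdot(\pi(M)-\pi(M^*))|\le1$, so $\sum_{i\in S}g_i(M)\ge-1$. Every term is at most $D$, so every term is at least $-1-(|S|-1)D$. By (13), the integers $\pi_{i_h}(M)-\pi_{i_h}(M^*)$ have absolute value less than $B$. By the second equality, the first nonzero one among them would be divisible by $B$. Thus they all vanish, and the claim follows.

Both $\alpha$ and $\beta$ are sums of nonnegative integer edge weights, and $\alpha\le T:=n^2t|S|D$. The single weight $\alpha+(T+1)\beta$ determines both, and its range is polynomial in $n$, $t$ and $B^{|S|}$. Apply (F2) $\lceil\log q\rceil$ times to every value in this range, and return any matching found that satisfies the constraints in $S$. □

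The two propositions cover complementary cases.

**Theorem 3.1** *Given a satisfiable system of $t$ ordering constraints and an integer $q\ge4$, one can sample in time $(qt)^{O(t)}n^{O(1)}$ a matching that satisfies each given constraint with probability at least $1/3-1/q$.*

*Proof* With probability $2/3$ apply Proposition 3.1. Otherwise apply Proposition 3.2 to the constraints of width at most $8000q^3t^6$, if there are any. □

In OMM, only the first $O(\log R)$ constraints need to be met exactly, for fixed $q$. This leads to our main result.

**Theorem 3.2** *Consider OMM on arbitrary graphs, with nonnegative weights and coefficients.*

1. *For every fixed $\varepsilon>0$ there is a randomized algorithm with ratio $3+\varepsilon$ and running time $R^{O(\log\log R)}|I|^{O(1)}$, where the implied constants depend on $\varepsilon$. This time is polynomial when $R\le n^{O(1/\log\log n)}$.*
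2. *There is a randomized polynomial time algorithm with ratio $O((1+\log R/\log n)\log\log n)$.*

*Proof* Let $q\ge12$ and $a\ge1$ be integers, and let $\gamma=1+1/q$. Choose an integer $s\ge q$, with $s=O(q\log(qR))$, such that

$$5\ell_iR\le\gamma^{i-1}/q\quad\text{for all }i>s.\tag{14}$$

Process each system of Lemma 2.1 whose relaxation is feasible, as follows. Call constraint $i$ *narrow* if $i\le s$ and $\Delta_i\le D:=8000q^3s^6$. Partition the narrow constraints into sets $S_1,\dots,S_a$ of size at most $\lceil s/a\rceil$, and let $S_0$ contain all other constraints. Apply Proposition 3.1 to the whole system, and Proposition 3.2 to each nonempty $S_b$ with $b\ge1$. Return the best matching encountered, or the empty matching if there is none. The running time is

$$(qnR)^{O(q)}\,s^{O(\lceil s/a\rceil)}\,|I|^{O(1)}.\tag{15}$$

Assume $\mathrm{OPT}>0$ and consider the satisfiable system promised by Lemma 2.1. Put $V_b=\sum_{i\in S_b}u_i\Lambda(k_i)$, and let ALG be the expected value returned.

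Let $i\in S_0$, and suppose the event in Proposition 3.1 occurs. If $i\le s$, then $\Delta_i>D$, so $\pi_i(M)\ge k_i$. If $i>s$, then (1), (14) and $\Lambda(k_i)\ge\gamma^{i-1}$ give $\Lambda(\pi_i(M))\ge(1-1/q)\Lambda(k_i)$. By (3),

$$\mathrm{ALG}\ge(1/2-1/q)(1-1/q)V_0\ge(1-3/q)V_0/2.$$

For $b\ge1$, Proposition 3.2 and (3) give $\mathrm{ALG}\ge(1-1/q)V_b$. Adding twice the first inequality to the others,

$$(2+a)\,\mathrm{ALG}\ge(1-3/q)\sum_{b=0}^aV_b\ge(1-6/q)\,\mathrm{OPT}.$$

For statement 1, take $a=1$ and a sufficiently large constant $q$. Then $s=O(\log R)$ and $s^{O(s)}=R^{O(\log\log R)}$.

For statement 2, suppose first that $R\le n$. Take $q=12$ and $a=\lceil\log s\rceil$. Since $s=O(\log n)$, the time (15) is polynomial and the ratio is $O(\log\log n)$.

For general $R$, write $\lambda=\sum_b\lambda^{(b)}$. Here $\lambda^{(0)}$ keeps the entries below $n$, and $\lambda^{(b)}$ keeps those in $[n^b,n^{b+1})$ for $b\ge1$. There are at most $1+\log R/\log n$ nonzero parts, each of spread at most $n$. Their optimal values sum to at least OPT, and $f$ dominates each of their objectives. Solving each part and keeping the best matching proves the statement. □

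**Remark 3.1** The ratio $O(\log\log n)$ also holds for every nonnegative $\lambda$ if the positive weights lie within a factor $W=n^{O(1)}$ of each other. First set to zero the coefficients of ranks that no matching of positive-weight edges reaches. Let $\lambda_{\max}$ be the largest remaining coefficient and $w_{\min}$ the least positive weight, so that $\mathrm{OPT}\ge\lambda_{\max}w_{\min}$. Setting to zero all coefficients below $\lambda_{\max}/(2nW)$ loses at most $\mathrm{OPT}/2$, and leaves spread at most $2nW$.

## 4 The ordered median matching problem on paths

We now show that Theorem 3.2 cannot be improved much, even on disjoint unions of paths. We use the randomized form of Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017). It concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $c>0$ and $\sigma<1$, no randomized $O(2^{cN})$ time algorithm distinguishes satisfiable formulas from those in which at most a fraction $\sigma$ of the clauses can be satisfied.

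In the constructions below, each edge has a *level* in $\{1,\dots,t+1\}$, and $E_j$ is the set of edges of level at most $j$. Let $\operatorname{sat}(M)$ be the number of ordering constraints that $M$ satisfies.

**Lemma 4.1** *Suppose that $1\le k_1<\dots<k_t\le n$ and that, for each $j$, $E_{j-1}$ contains no matching of size $k_j$. Let $H\ge2$ be an integer. Give weight $H^{1-j}$ to the edges of level $j$, put $\lambda_{k_j}=H^{j-1}$, and let the other coefficients be zero. Then every matching satisfies*

$$\operatorname{sat}(M)\le f(M)\le\operatorname{sat}(M)+t/H.$$

*Proof* By hypothesis $w_{k_j}(M)\le H^{1-j}$. Equality holds if $M$ satisfies constraint $j$. Otherwise $w_{k_j}(M)\le H^{-j}$. □

**Theorem 4.1** *Assume Gap-ETH. For no $\varepsilon\in(0,1)$ and no computable function $F$ does OMM on disjoint unions of paths have a randomized algorithm with ratio $2-\varepsilon$ and running time $F(R)|I|^{O(1)}$.*

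*Proof* We use the following consequence of Gap-ETH (Dinur and Manurangsi 2018). Consider constraint satisfaction problems with $m$ constraints, each on two variables, over an alphabet that is part of the input. For fixed $\eta>0$, no algorithm whose running time is a computable function of $m$ times a polynomial distinguishes satisfiable instances from those in which at most $\eta m$ constraints can be satisfied.

First we express each constraint as one linear equation. Identify the alphabet with an initial segment of the positive integers. Introduce 0–1 variables $x_{u,a}$ for every variable $u$ and symbol $a$. For a constraint on $(u,v)$, introduce new 0–1 variables $z_{ab}$ for its allowed pairs, and require

$$\sum_ax_{u,a}=\sum_bx_{v,b}=\sum_{(a,b)}z_{ab}=1,\qquad\sum_aa\,x_{u,a}=\sum_{(a,b)}a\,z_{ab},\qquad\sum_bb\,x_{v,b}=\sum_{(a,b)}b\,z_{ab}.$$

On 0–1 vectors, the residuals of these five equations have absolute value at most a polynomially bounded integer $T$. Their combination with multipliers $1,T+1,\dots,(T+1)^4$ is therefore equivalent to all five.

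After renaming, we have equations $\sum_{v=1}^Na_{iv}x_v=b_i$, $i=1,\dots,m$, with polynomially bounded integer coefficients. Either some 0–1 vector satisfies all of them, or every 0–1 vector satisfies at most $\eta m$. Repeating all equations equally often, we may assume $m\ge1/\eta$.

Let $U=1+\max_i(|b_i|+\sum_v|a_{iv}|)$. Put $c_{iv}=U+a_{iv}$ for $v\le N$, $c_{iv}=U$ for $N<v\le2N$, and $d_i=UN+b_i$. For $X\subseteq\{1,\dots,2N\}$ write $c_i(X)=\sum_{v\in X}c_{iv}$. By the choice of $U$,

$$c_i(X)\le d_i\ \Rightarrow\ |X|\le N,\qquad c_i(X)\ge d_i\ \Rightarrow\ |X|\ge N.\tag{16}$$

The graph has one path for each $v\le2N$. For $i=1,\dots,m$ in turn, path $v$ receives $c_{iv}$ *blocks of type $i$*. Such a block consists of four consecutive edges of levels $2i,\,2i-1,\,2i,\,2i+1$. Let $C_i=\sum_vc_{iv}$ and $Q_i=2\sum_{h<i}C_h$, and set

$$k_{2i-1}=Q_i+d_i,\qquad k_{2i}=Q_i+2C_i-d_i.$$

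Call the union of the blocks of types below $i$ the *$i$-th prefix*. It lies in $E_{2i-1}$ and has matching number $Q_i$. The matching numbers of $E_{2i-2}$ and $E_{2i-1}$ are thus at most $Q_i$ and $Q_i+C_i$. Since $0<d_i<C_i$, Lemma 4.1 applies. We take $H=t=2m$, so that $R$ depends only on $m$.

Suppose $x$ satisfies all equations, and put $x_{N+v}=1-x_v$. On path $v$, choose the even-numbered edges if $x_v=1$ and the odd-numbered edges otherwise. Exactly $d_i$ blocks of type $i$ then use their even-numbered edges. The profile equals $k$, and $\mathrm{OPT}\ge2m$.

Conversely, let $M$ be any matching. The $i$-th prefix contributes at most $2Q_i$ to $\pi_{2i-1}(M)+\pi_{2i}(M)$, and each block of type $i$ contributes at most 2. Thus

$$\pi_{2i-1}(M)+\pi_{2i}(M)\le k_{2i-1}+k_{2i}.$$

Call $i$ *good* if $M$ satisfies constraints $2i-1$ and $2i$. In that case equality holds throughout. Hence $M$ is maximum on the $i$-th prefix, and it contains the second edge of exactly $d_i$ blocks of type $i$.

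We claim that one 0–1 vector satisfies all but three of the equations with good indices. Assume there are more than three good indices, and let $i^*$ be the last. On each path of the $i^*$-th prefix, $M$ is a maximum matching of a path with an even number of edges. It therefore uses the odd-numbered edges up to some vertex and the even-numbered edges after it.

Let $X_i$ be the set of paths on which $M$ uses an even-numbered edge of the $i$-th prefix. These sets increase with $i$. For every good $i<i^*$, counting second edges gives

$$c_i(X_i)\le d_i\le c_i(X_{i+1}),$$

and so $|X_i|\le N\le|X_{i+1}|$ by (16). Let $i'$ and $i''$ be the first and last good indices below $i^*$. Then $X_{i'+1},\dots,X_{i''}$ all equal one set $X$ of size $N$. Every good $i$ strictly between $i'$ and $i''$ has $c_i(X)=d_i$. The incidence vector of $X\cap\{1,\dots,N\}$ thus satisfies equation $i$, which proves the claim.

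In the negative case there are consequently at most $\eta m+3$ good indices, and

$$\mathrm{OPT}\le m+(\eta m+3)+1\le(1+5\eta)m.$$

Take $\eta=\varepsilon/20$. In the positive case, an algorithm with ratio $2-\varepsilon$ returns expected value at least $(1+\varepsilon/2)m$. As $f\le3m$, its output exceeds $(1+\varepsilon/4)m$ with probability at least $\varepsilon/12$. A constant number of repetitions distinguishes the two cases. □

Adding isolated edges of weight zero, in a number depending only on $R$, ensures $R\le n^{1/\log\log n}$. Under Gap-ETH, the infimum of the polynomial time ratios on this class therefore lies between 2 and 3.

The remaining bounds use a simpler construction.

**Lemma 4.2** *Consider $t$ nonempty conjunctions on $N$ Boolean variables, each involving at most $d$ literals on distinct variables. Let $\nu$ be the largest number of them that can be satisfied simultaneously. For any integer $H\ge2$, one can construct in polynomial time an OMM instance on disjoint paths with*

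$$n\le2N+2dt,\qquad R\le\max\{4,H^t\},\qquad\nu\le\mathrm{OPT}\le\nu+t/H.$$

*Proof* Each variable has its own path, whose vertices form an integer interval $[a,b]$ with even endpoints. Initially it is $[0,2]$, and both edges have level 1. Process the conjunctions $j=1,\dots,t$ in order.

- If the variable occurs positively in conjunction $j$, append $\{b,b+1\}$ at level $j$ and $\{b+1,b+2\}$ at level $j+1$.
- If it occurs negatively, append $\{a-1,a\}$ at level $j$ and $\{a-2,a-1\}$ at level $j+1$.

Call an edge even or odd according to its smaller endpoint. Within $E_j$, the path of a variable occurring in conjunction $j$ has an odd number of edges. Its unique maximum matching consists of its even edges if the occurrence is positive, and of its odd edges otherwise. On all other paths, both parity classes are maximum matchings within $E_j$.

Let $k_j$ be the matching number of $E_j$. These numbers increase strictly, because each occurrence increases the matching number of its path. Apply Lemma 4.1.

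Given an assignment, choose the even edges for true variables and the odd edges for false ones. Every satisfied conjunction yields a satisfied ordering constraint. Conversely, given a matching, declare a variable true when its edge $\{0,1\}$ is used. If ordering constraint $j$ is satisfied, uniqueness of the maximum matchings shows that conjunction $j$ is satisfied. Hence $\max_M\operatorname{sat}(M)=\nu$. □

**Theorem 4.2** *The following hold for randomized algorithms for OMM on disjoint unions of paths.*

1. *Assume Gap-ETH. For every constant $\rho$ there is $\delta>0$ such that no algorithm with ratio $\rho$ runs in time $R^\delta|I|^{O(1)}$. Moreover, if $g(n)\to\infty$, no polynomial time algorithm has a constant ratio on the instances with $R\le n^{g(n)}$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm has ratio $(n+\log R)^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

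*Proof* Consider Boolean constraints on $N$ variables, each involving between 1 and $d$ variables and having at most $A$ satisfying assignments to them. Suppose that either all constraints can be satisfied, or at most a fraction $\sigma$. We amplify this gap by random sampling, as in Zuckerman (1996).

Let $K\ge1$ and $\Gamma=\sigma^{-K}$. Draw $m=\lceil N\Gamma\rceil$ independent, uniformly random $K$-tuples of constraints. For each tuple, list the assignments to its variables that satisfy all its constraints, and regard them as conjunctions. This gives $t\le mA^K$ conjunctions of length at most $dK$. If $t=0$, we are in the negative case. The number of conjunctions satisfied by an assignment equals the number of tuples it satisfies.

In the positive case, $\nu=m\ge N\Gamma$. In the negative case, a fixed assignment satisfies at most $2N$ tuples in expectation. By the Chernoff bound, it satisfies at least $12N$ with probability at most $2^{-12N}$. Thus $\nu<12N$ except with probability $2^{-11N}$.

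Apply Lemma 4.2 with $H=\lceil2\Gamma A^K\rceil$, so that $t/H\le N$. The two cases become

$$\mathrm{OPT}\ge N\Gamma\qquad\text{and}\qquad\mathrm{OPT}\le13N.$$

An algorithm with ratio $\rho$ returns at least $\mathrm{OPT}/(2\rho)$ with probability at least $1/(2\rho)$. If $\Gamma>26\rho$, then $O(\rho)$ repetitions distinguish the cases.

For statement 1, start from Gap-ETH, with $d=3$ and $A=7$. Choose a constant $K$ with $\Gamma>26\rho$. Then $n=O(N)$ and $\log R=O(N)$, so time $R^\delta|I|^{O(1)}$ contradicts Gap-ETH for small $\delta$. For the second assertion, add isolated edges of weight zero until $n\ge R^\eta$, for a small constant $\eta>0$. For large $N$ we then have $R\le n^{1/\eta}\le n^{g(n)}$. A polynomial time algorithm runs on this instance in time $2^{O(\eta N)}N^{O(1)}$, again a contradiction.

For statement 2, we use the theorem of Håstad (1999) on amortized free bits. For every $\eta>0$, it provides constants $d$, $A\ge2$ and $\sigma\le A^{-1/\eta}$ for which the above gap problem is NP-hard. Let $K$ be the least integer with $\Gamma\ge N^{1/\eta}$. The reduction takes polynomial time, and $N\le\Gamma^\eta$ and $A^K\le\Gamma^\eta$. Hence $t=O(\Gamma^{1+2\eta})$ and $n+\log R=O(\Gamma^{1+3\eta})$. For sufficiently small $\eta$, the ratio $(n+\log R)^{1-\varepsilon}$ is $o(\Gamma)$, which would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. □

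## 5 Conclusions

With nonnegative data, ordered median matchings can be approximated well without any assumption on the shape of the coefficient vector, provided its spread is moderate. The relaxation obtained by coupling the ordering structure with the matching polytope plays two roles. Its primal solutions supply the surplus that protects wide constraints during rounding, and its dual solutions confine narrow constraints to ranges that can be searched exactly.

Three gaps remain. Under Gap-ETH, the best ratio for $R\le n^{1/\log\log n}$ has been located only between 2 and 3. For polynomially bounded $R$, our constant ratio requires time $|I|^{O(\log\log n)}$, and we do not know whether polynomial time suffices. Finally, the lower bounds let $R$ grow, so they do not exclude an approximation scheme for 0–1 vectors. It would also be interesting to extend the dichotomy to the intersection of two matroids.
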